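# The price of unpredictability when patrolling a border against gangs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study the border patrol game of Darlington et al. (2022) when the smugglers are divided into gangs, each of which sees only the inspections made at its own locations. Movement costs form a metric, payoffs are long-run averages, and the patroller may spend spare time steps out of sight. She wishes to keep the probability of an inspection at each location at or above a prescribed target, whatever the gang there has seen. For every metric, every feasible target and every division into gangs, we show that the least travel cost of doing so is within absolute constant factors of a linear program over tours. The upper bound is attained by a patrol that each gang finds exactly indistinguishable from independent sampling, and it needs no extra inspections. On a line of $n$ evenly spaced locations with targets $1/n$, the cost has the order of the size of the largest gang, wherever its members are. When every smuggler works alone and no target exceeds $1/3$, the cost can be estimated within a constant factor in polynomial time.

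## 1 Introduction

Border forces, fisheries officers and environmental inspectors face the same dilemma. A fixed round is cheap, but it tells offenders when they are safe. Drawing every inspection afresh at random reveals nothing, but it sends the patroller back and forth across the whole region. On a line of $n$ locations, the first policy costs about one unit of travel per inspection and the second about $n/3$. In this work we ask how much of the extra travel is really needed, and we find that the answer depends on who shares information with whom.

Specifically, we take the game of Darlington et al. (2022), in which one patroller faces a smuggler at every location and pays to move. We divide the smugglers into gangs. The members of a gang pool their sightings of the patroller, and they learn nothing from other gangs. A smuggler's best expected payoff is a function of the probability, given what his gang has seen, that he is about to be inspected. The patroller therefore wants to keep all these probabilities high while travelling little.

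Much of the literature treats one of two extremes. In the patrolling games of Alpern et al. (2011) and Papadaki et al. (2016), the attacker sees nothing. In the travelling inspector model of Filar and Schultz (1986), and in the games with switching costs of Tsodikovich et al. (2021), the inspector's last position is public. In the second setting, Filar (1985) and Darlington et al. (2022, Lemma 1) show that it does not matter whether the offenders cooperate.

The closest work between these extremes concerns an attacker who watches one location. Alpern and Katsikas (2019) analyse Markovian patrols against him on particular networks. Yang et al. (2024) compare full, local and no visibility for Markovian patrols, and give algorithms that trade efficiency against entropy. Lin (2022) shows that watching gives no advantage on a perimeter guarded by a stream of patrollers, and suggests studying an attacker whose accomplice watches elsewhere. Couplings of Bernoulli sequences with disjoint successes also appear, under different constraints, in the work of Angel et al. (2013) on avoidance couplings. We know of no earlier characterisation of the travel cost for general groups of observers.

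Our main contribution, Theorem 1, determines this cost up to absolute constant factors for all metrics, targets and gangs. The lower bound applies to patrols with arbitrary memory. The upper bound gives each gang exactly the observations it would receive under independent sampling, even when the targets use up every time step. If all smuggling can be deterred, or if a strict convexity condition holds, the theorem also gives the order of the patroller's excess loss in the game as the price of travel tends to zero. On a homogeneous line we show that cooperation, which is worthless when the patroller's position is public, can multiply her loss by a factor of order $n$.

Section 2 describes the model and Section 3 states the main theorem. Section 4 proves the lower bound and Section 5 constructs the patrols. Section 6 works through three examples and Section 7 concludes. Proofs omitted from these sections are in the Appendix.

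## 2 Model Description

The border consists of locations $[n]=\{1,\dots,n\}$, with one smuggler at each. At every time step the smuggler at $b$ sends a quantity $a\in[0,1]$. He gains $r_ba$ if he is not inspected and pays $C(a)$ if he is. Here $r_b>0$, and $C$ is increasing with $C(0)=0$. The patroller loses what the smugglers gain, and she pays $\kappa m_{b,b'}$ to move from $b$ to $b'$, where $\kappa>0$. We assume that $m$ is a metric, with zero distances allowed.

**Definition 1.** A *patrol* is a random sequence $(X_t,Y_t)_{t\ge1}$, where $X_t\in[n]$ is the patroller's position. Either $Y_t=X_t$, meaning that she inspects, or $Y_t=\varnothing$, meaning that she stays out of sight. Its *travel* is $\limsup_N N^{-1}\sum_{t\le N}\mathbb E\,m_{X_t,X_{t+1}}$.

The patrol does not depend on the smugglers' actions, and they know its law. The locations are partitioned into *gangs*. Gang $G$ observes $Y_t$ if $Y_t\in G$, and otherwise it observes a blank. For $b\in G$, let $q_{b,t}$ be the probability that $Y_t=b$ given the observations of $G$ before time $t$. The best response at $b$ earns $f_b(q_{b,t})$, where
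$$f_b(q)=\sup_{a\in[0,1]}\{(1-q)r_ba-qC(a)\}.$$
This function is continuous, convex and non-increasing, and $f_b(1)=0$. The least loss that the patroller can guarantee is
$$v(\kappa)=\inf_{\text{patrols}}\ \limsup_{N\to\infty}\frac1N\sum_{t=1}^N\mathbb E\Big[\sum_b f_b(q_{b,t})+\kappa m_{X_t,X_{t+1}}\Big].$$

**Definition 2.** A *target* is a non-zero vector $p\ge0$ with $\sum_bp_b\le1$. A patrol *enforces* $p$ if $q_{b,t}\ge p_b$ almost surely for all $b$ and $t$. It *mimics* $p$ if the observations of each gang are independent over time and $\mathbb P(Y_t=b)=p_b$ for all $b$ and $t$. We write $M(p)$ for the infimum of the travel over patrols that enforce $p$.

A patrol that mimics $p$ enforces it. Since $\sum_b\mathbb Eq_{b,t}\le1$, no vector with sum above one can be enforced. The option of staying out of sight is not present in Darlington et al. (2022), and an enforcing patrol never uses it when $\sum_bp_b=1$.

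For a vector $u$ and a set $U$, we write $u(U)=\sum_{b\in U}u_b$. We call $p(U)$ the *share* of $U$. All constants implied by $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ are absolute.

## 3 The Cost of Enforcement

### 3.1 A Linear Program Over Tours

Let $G_1$ and $G_2$ be gangs with the two largest shares $\alpha\ge\alpha'$, taking $G_2$ empty if there is only one gang. Put
$$\beta=1-\alpha,\qquad \rho=1-\alpha-\alpha'.$$
Given a *root* $o\in[n]$, let $d_b=m_{o,b}$, and let $\tau(S)$ be the length of a shortest closed tour through $S\cup\{o\}$.

**Definition 3.** A set of locations is a *transversal* if it has at most one location from each gang. A transversal $S$ is *admissible* if $|S|\,p(G)\le1$ for every gang $G$ that it meets.

Let $\Lambda_o(p)$ be the minimum of $\sum_Sy_S\tau(S)$ over weights $y_S\ge0$ on admissible sets, subject to
$$\sum_{S\ni b}y_S=p_b\qquad\text{for all }b\in[n],\tag{1}$$
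$$\sum_{S:\,|S|\ge s}|S|\,y_S\le\rho\beta^{s}\qquad\text{for all integers }s>1/\alpha.\tag{2}$$
Singletons give a feasible solution. We set $\Lambda(p)=\min_o\Lambda_o(p)$.

The weight $y_S$ is the frequency with which the patroller tours $S$. Constraint (2) limits the use of long tours, because the largest gang must be able to attribute her long absences to chance.

**Theorem 1.** *For every metric, every partition into gangs and every target $p$,*
$$M(p)\asymp\Lambda(p).$$
*Moreover, some patrol that mimics $p$ has travel $O(\Lambda(p))$.*

Theorem 1 follows from Propositions 1 and 3 below. It replaces an optimisation over stochastic processes, with a constraint for every private history, by a static routing problem.

### 3.2 Consequences for the Game

Let $F(p)=\sum_bf_b(p_b)$, and let $p_b^*$ be the least zero of $f_b$. The smugglers never have a profitable attempt exactly when $p^*$ is enforced. If $C$ is concave then $p_b^*=r_b/(r_b+C(1))$.

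**Corollary 1.** *For every target $p$ we have $v(\kappa)\le F(p)+O(\kappa\Lambda(p))$. Suppose further that one of the following holds:*

*(i) $p=p^*$;*

*(ii) $p$ minimises $F$ over all targets, and each $f_b$ is strictly convex on a neighbourhood of $p_b$ in $[0,1]$.*

*Then*
$$\lim_{\kappa\downarrow0}\frac{v(\kappa)-F(p)}{\kappa}=M(p)\asymp\Lambda(p).$$

## 4 Extracting Tours From a Patrol

We first reduce to stationary patrols.

**Lemma 1.** *Take a sequence of patrols and of horizons $N_j\to\infty$. Suppose that, averaged over $t\le N_j$ in the $j$th patrol, $\sum_b\mathbb E(p_b-q_{b,t})^+$ tends to zero and $\mathbb E\,m_{X_t,X_{t+1}}$ tends to $W$. Then some stationary patrol, indexed by $\mathbb Z$, mimics $p$ and has travel $W$.*

**Proposition 1.** *Let $o\in G_1$ minimise $\sum_{b\in G_1}p_bm_{o,b}$. Then $\Lambda_o(p)=O(M(p))$.*

*Proof of Proposition 1.* By Lemma 1, it suffices to take a stationary patrol that mimics $p$ with travel $W$, and to show that $\Lambda_o(p)=O(W)$. A *rate* will mean an expected amount per time step.

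*Step 1: distances from the root.* Inspections in $G_1$ occur at rate $\alpha$ and at independent locations. By the triangle inequality,
$$W\ge\frac1\alpha\sum_{b,b'\in G_1}p_bp_{b'}m_{b,b'}\ge\sum_{b\in G_1}p_bd_b.$$
Let $h(z)=\max_Gp(\{b\in G:d_b>z\})$, so that $h\le\alpha$. Suppose that $z>2W/\alpha$ and $h(z)>0$. By Markov's inequality, the locations of $G_1$ with $d_b\le z$ have share at least $\alpha/2$. A window of $\lceil4/h(z)\rceil\le5/h(z)$ steps therefore contains inspections both with $d_b\le z$ and with $d_b>z$, except with probability at most $e^{-2}+e^{-4}<1/6$.

It follows that $d_{X_t}$ crosses $z$ at rate at least $h(z)/6$. The crossing rate integrates over $z$ to at most $W$, so
$$\int_0^\infty h(z)\,dz\le8W.\tag{3}$$
In particular, $\sum_{b\in G_2}p_bd_b\le8W$.

Call a gang *minor* if it has positive share and is neither $G_1$ nor $G_2$. For a minor gang $G$, let $\ell_G$ be the power of two with $1/2<\ell_Gp(G)\le1$. Let $z_G$ be a median of $d_b$ under the distribution $p_b/p(G)$ on $G$. For each value $\ell$ that occurs, put $R_\ell=\max\{z_G:\ell_G=\ell\}$. If $z<R_\ell$ then $h(z)\ge1/(4\ell)$. Summing a geometric series and using (3),
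$$\sum_\ell\frac{R_\ell}{\ell}=\int_0^\infty\sum_{\ell:\,R_\ell>z}\frac1\ell\,dz\le64W.\tag{4}$$

*Step 2: cutting the patrol.* For each such $\ell$, divide $\mathbb Z$ into intervals of length $\ell$, using an independent uniform offset. In each interval, the first time with $d_{X_t}\le R_\ell$, if there is one, is declared a *cut*. Every inspection in $G_1\cup G_2$ is also a cut.

A *piece* runs from one cut to just before the next. We turn it into a tour by leaving $o$, following the patrol from the first cut to the next, and returning to $o$. By Step 1, the total length of these tours has rate $O(W)$.

*Step 3: forming admissible sets.* Consider an inspection in a minor gang $G$, and the intervals of length $\ell_G$. Call the inspection *good* if both of the following hold:

- it is the only inspection of $G$ in its interval;
- each of the two neighbouring intervals has exactly one inspection of $G$, and this is at distance at most $z_G$ from $o$.

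The gang's observations are independent, and $(1-p(G))^{\ell_G-1}\ge1/e$. So, given $Y_t=b\in G$, the inspection is good with probability at least $c_0=e^{-3}/16$.

Both neighbouring intervals of a good inspection contain cuts. Its piece thus has at most $3\ell_G$ steps and at most three inspections of $G$. The good inspections in any piece can therefore be divided into three transversals, and each of these into three admissible sets. Let $y_S$ be $1/c_0$ times the rate at which $S$ is produced. Then $\sum_Sy_S\tau(S)=O(W)$, and $\sum_{S\ni b}y_S\ge p_b$ for every $b$ in a minor gang.

*Step 4: large sets are rare.* A window of $s$ steps has no inspection in $G_1$ with probability $\beta^s$. It consists entirely of inspections in $G_2$ with probability $(\alpha')^s$. Hence it has no inspection in $G_1\cup G_2$ with probability at most $\beta^s-(\alpha')^s$.

For $s\ge2/\alpha$, this is at most $6\rho\beta^{s/4}$. The bound is immediate if $\rho\ge1/3$. Otherwise $\alpha>1/3$, and
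$$\beta^s-(\alpha')^s\le s\rho\beta^{s-1}\le3\alpha s\,e^{-\alpha s/4}\rho\beta^{s/4}\le6\rho\beta^{s/4}.$$
A time in a piece of more than $2s$ steps has such a window directly before or after it. Consequently,
$$\sum_{|S|>2s}|S|y_S\le(12/c_0)\rho\beta^{s/4}\le e^9\rho\beta^{s/4}\qquad(s\ge2/\alpha).$$
Now split every set into 160 parts of nearly equal size. Let $s>1/\alpha$ be an integer, so that $s\ge2$ and $\beta^s\le1/e$. A part of size at least $s$ comes from a set of size greater than $80s$. The left side of (2) is therefore at most $e^9\rho\beta^{10s}\le\rho\beta^s$.

Finally, we cover $G_1\cup G_2$ by singletons, at cost $O(W)$. We obtain equality in (1) by deleting each location from a suitable fraction of the sets that contain it. ∎

## 5 Constructing Patrols

We now turn a solution of the linear program into a patrol. Tours through transversals never return to a gang, whereas independent sampling sometimes returns at once. Section 5.1 supplies these repeat visits with exactly the right probabilities. Section 5.2 then conceals the long tours.

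### 5.1 Short Blocks

Fix a root $o$ and a length $\ell$, and read the times $1,\dots,\ell$ cyclically. A *word* assigns a location to each time. Its *cost* is the length of the walk that starts at $o$, follows the word and returns to $o$. Its *cyclic length* is the sum of the distances between cyclically consecutive entries. The cost of any rotation is at most the cyclic length plus twice the largest $d_b$ in the word.

A *pattern* of gang $G$ is a map $w$ from a non-empty set of times to $G$. We write $|w|$ for the number of these times, and $u[w]=\prod_tu_{w(t)}$ for a vector $u$. A word *shows* $w$ if $w$ is its restriction to all the times at which it is in $G$.

A measure on words *realises* a function $\nu$ on patterns if, for each $w$, the words showing $w$ have mass $\nu(w)$. The patterns shown by any one word have total size $\ell$. So if $\sum_w|w|\nu(w)=\ell$, then any measure realising $\nu$ is a probability measure.

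The following scheduling lemma handles repeat visits. Let $2\le j\le\ell$. A tuple $(t_1,\dots,t_j)$ of distinct times is *standard* if $t_2=t_1+g$, where $g$ is the least cyclic distance between two of its entries. Every set of $j$ times can be listed as a standard tuple.

Suppose we have $L$ *items*. Item $a$ has locations $a_1,\dots,a_j$, and for each $i$ the set of all $i$th locations has $\tau\le D$. A *timetable* gives a tuple of $j$ times to some of the items, using no time twice. Unused times are *free*. We compute its cyclic length by placing $a_i$ at the $i$th time of $a$, and an auxiliary point $*$ at the free times, where $m_{*,b}=D+d_b$.

**Lemma 2.** *There is a measure on timetables under which each item receives each standard tuple with mass at least $\ell^{-j}$. Its total mass is $O(j^2(1+L/\ell))$, and the integral of the cyclic length is $O(j^3(1+L/\ell)D)$.*

**Proposition 2.** *There is an absolute constant $\epsilon\in(0,1/2]$ with the following property. Let $u=\sum_Sx_S\mathbf 1_S$, where $x_S\ge0$ and the sum is over transversals of size at most $\ell$. Put $\Gamma=\sum_Sx_S\tau(S)$, and suppose that $\ell u(G)\le\epsilon$ for every gang. Let $\nu$ be invariant under rotations of time and satisfy*
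$$\sum_w|w|\nu(w)=\ell,\qquad 0\le\nu(w)\le u[w],\qquad \nu(w)\ge u[w]/100\ \text{ when }|w|=1.$$
*Then $\nu$ is realised by a random word of expected cost $O(\ell\Gamma)$.*

*Proof of Proposition 2.* We will choose a large absolute constant $R$ and set $\epsilon=1/(201R^2)$. The lower bound on $\nu$ gives $u([n])\le100$. The upper bound gives $\ell\le\sum_G\ell u(G)(1+u(G))^{\ell-1}$, and so $u([n])\ge1/2$.

*Step 1: random transversals.* For $1\le T\le R$, we form a *$T$-sample* $Q$ as follows. Take an independent Poisson number of copies of each $S$, with mean $T\ell x_S$. Keep the locations whose gang is met by exactly one copy. If more than $201T\ell$ locations remain, discard them all. Then $Q$ is a transversal, and
$$|Q|\le201T\ell,\qquad\mathbb E\tau(Q)\le T\ell\Gamma,\qquad\tfrac14T\ell u_b\le\mathbb P(b\in Q)\le T\ell u_b.\tag{5}$$
To see the lower bound, let $b\in G$. With probability $T\ell u_be^{-T\ell u(G)}\ge T\ell u_b/2$, exactly one copy meets $G$ and it contains $b$. Independently, the copies avoiding $G$ have total size at most $200T\ell$ with probability at least $1/2$.

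A 16-sample has expected size at least $2\ell$, so it has size at least $\ell$ with probability at least $1/3216$. We condition on this event and keep $\ell$ of its locations. This gives a random transversal $V$, the *reserve*, satisfying
$$|V|=\ell,\qquad\mathbb E\tau(V)\le c_1\ell\Gamma,\qquad\mathbb P(b\in V)\le c_1\ell u_b,$$
where $c_1=16\cdot3216$. We require $R\ge1600c_1$.

*Step 2: proposing patterns of size $j$.* For $2\le j\le\ell$, draw independent $R$-samples $Q_1,\dots,Q_j$ and an independent reserve $V$. The items are the $L$ gangs that meet every $Q_i$, and $a_i$ is the location of item $a$ in $Q_i$. Put $D=\tau(V)+\sum_i\tau(Q_i)$.

For each $i$, list the items along a shortest tour of $Q_i$. Choose greedily distinct *helpers* $h_1(a),\dots,h_j(a)$ for each item $a$, with $h_i(a)$ among the $j$ items that follow $a$ in list $i$. If fewer than $j$ items follow, leave $h_i(a)$ undefined.

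The *team* of $a$ consists of $a$ and its helpers. Each item lies in at most $j^2+1$ teams, so each team meets at most $(j+1)j^2$ others. We can therefore divide the items into at most $2j^3$ classes, such that items in the same class have disjoint teams.

Apply Lemma 2 to each class. Add the resulting measures, average over the samples, and multiply by $(4/R)^j$. An item with times $(t_1,\dots,t_j)$ *proposes* the pattern $t_i\mapsto a_i$.

Take any pattern $w$ of size $j$, and list its times as a standard tuple. By (5), we have $w(t_i)\in Q_i$ for all $i$ with probability at least $(R\ell/4)^ju[w]$. So $w$ is proposed with a mass $\omega(w)\ge u[w]\ge\nu(w)$.

*Step 3: turning timetables into words.* Accept each proposal $w$ with probability $\nu(w)/\omega(w)$. If the proposal of item $a$ is rejected, give its $i$th time to the location of $h_i(a)$ in $Q_i$, or free that time if the helper is undefined. Then fill the free times, in tour order, with locations of $V$ whose gangs do not yet appear. There are enough of these, since $|V|=\ell$ and each occupied time excludes at most one.

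The resulting word shows the accepted proposals, and all its other patterns have size one. Summing over $j$, we obtain a measure that shows every $w$ with $|w|\ge2$ with mass exactly $\nu(w)$.

Substituting helpers adds at most $2j\sum_i\tau(Q_i)$ to the cyclic length. At most $j^2$ times are freed, each adding $O(D)$. Replacing $*$ by reserve locations adds at most $\tau(V)$. Given the samples, and before scaling, the words for a given $j$ thus have mass $O(j^5(1+L/\ell))$ and integrated cost $O(j^7(1+L/\ell)D)$. The same bounds hold after any rotation.

A given gang meets an $R$-sample with probability at most $R\epsilon$. So, conditionally on any one of $Q_1,\dots,Q_j,V$, the mean of $L$ is at most $201R^2\epsilon\ell=\ell$. A word can contain $b$ only if one of these sets does. Hence the words containing $b$ have total mass at most
$$\sum_{j\ge2}(4/R)^j\,O(j^6R\ell u_b)=O(\ell u_b/R),$$
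with constants independent of $R$. We fix $R$ so that this is at most $\ell u_b/200$. The same calculation bounds the total integrated cost by $O(\ell\Gamma)$.

Finally, rotate every word uniformly. By the invariance of $\nu$, this preserves the masses of the patterns of size at least two.

*Step 4: patterns of size one.* Each pattern of size one at $b$ still lacks a mass $\sigma_b/\ell$, the same for every time, where $\ell u_b/200\le\sigma_b\le\ell u_b$. Let $A=200c_1$. Draw a reserve $V$ and an independent $R$-sample $Q$. Let $Q'$ consist of the locations of $Q$ whose gangs avoid $V$. Then
$$\mathbb P(b\in V)\le A\sigma_b\le\tfrac14R\ell u_b(1-c_1\epsilon)\le\mathbb P(b\in Q').$$
Add each $b\in Q'$ to $V$ with a suitable probability. This gives a transversal $P$ with $\mathbb P(b\in P)=A\sigma_b$ and $\ell\le|P|\le202R\ell$.

Choose $\ell$ locations of $P$ uniformly, put them in tour order, and rotate uniformly. Give this word the weight $|P|/(A\ell)$. The resulting measure shows only patterns of size one, and it supplies exactly the missing masses. Its integrated cost is $O(\ell\Gamma)$. Adding it to the measure from Step 3 realises $\nu$. ∎

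### 5.2 Long Tours

Inserting a long tour makes long absences slightly too common for the gangs that it omits. We compensate by correlating inspection rates over time. The total rate must remain one throughout, and the next lemma shows that three classes of gangs give enough freedom for this.

**Lemma 3.** *Let the gangs have weights $g_G\ge0$ summing to one. Suppose they form three classes, two of weight at least $x$ and the third of weight at least $x'$, where $0<x'\le x$. For non-empty $I\subseteq[k]$, let numbers $\phi_G(I)$ satisfy*
$$|\phi_G(I)-1|\le x'(x/24)^k,\qquad\sum_Gg_G\phi_G(\{j\})=1\quad(j\in[k]).$$
*Then there are random variables $\zeta_{G,j}\in[1/2,3/2]$ such that $\sum_Gg_G\zeta_{G,j}=1$ for every $j$, and $\mathbb E\prod_{j\in I}\zeta_{G,j}=\phi_G(I)$ for every $G$ and $I$.*

**Proposition 3.** *Some patrol mimics $p$ and has travel $O(\Lambda(p))$.*

*Proof of Proposition 3.* Fix an optimal root $o$ and solution $y$, and write $\Lambda=\Lambda(p)$. If at most two gangs have positive share, we sample independently and wait at $o$ when not inspecting. The travel is at most $2\sum_bp_bd_b\le\sum_Sy_S|S|\tau(S)\le2\Lambda$.

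Otherwise $\alpha',\rho>0$. We arrange that $\sum_bp_b=1$ by adding dummy locations at $o$. Each is a separate gang of share at most $\alpha'$, covered by a singleton at no cost. A visit to a dummy is read as staying out of sight. The values of $\alpha$, $\alpha'$ and $\rho$ are unchanged. We ignore locations of share zero.

*Step 1: levels.* Let $\eta$ be a small absolute constant, to be chosen in Step 4. Let $K>8/\epsilon$ be an integer with $e^{-(K-1)\epsilon/8}\le\eta$. Put
$$\ell_0=\max\{1,\lfloor\epsilon/(4\alpha)\rfloor\},\qquad\ell_i=2^i\ell_0,\qquad e_i=\rho(\eta\beta)^{2^i}.$$
Since $\alpha\ell_0\ge\epsilon/8$, we have $K\ell_0>1/\alpha$ and $\beta^{K\ell_0}\le\eta\beta$.

The *level* of $S$ is the least $i\ge0$ with $|S|\le2K\ell_i$. By splitting locations into coincident copies in the same gang, we may assume that each location is covered by sets of a single level. We call this the level of the location. Let $\delta_i$ be the share of level $i$, and let $\Lambda_i$ be its contribution to $\Lambda$.

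For $i\ge1$, every set of level at least $i$ has more than $K\ell_i$ elements. Constraint (2) and admissibility then give three facts:

(a) the levels $i$ and above have total share at most $e_i$;

(b) the level $i$ locations of any one gang have share at most $\delta_i/(K\ell_i)$;

(c) a gang with a level $i$ location has share at most $1/(K\ell_i)$.

Let $G_{>i}$ be the part of $G$ above level $i$. For $b\in G$, define $\lambda^i_b=p_b/(1-p(G_{>i}))$ if $b$ has level at most $i$, and $\lambda_b^i=0$ otherwise. These are the gang's inspection probabilities, conditioned on seeing no higher level. We have $p_b\le\lambda_b^i\le2p_b$ up to level $i$, and $\lambda^i(G)\le p(G)$. Put $\theta_i=1/\lambda^i([n])$, so that $1\le\theta_i\le1+2e_{i+1}$. For a pattern of $G$ on $\ell$ times, let
$$\mu^i_\ell(w)=\lambda^i[w]\,(1-\lambda^i(G))^{\ell-|w|}.$$

We will construct random words $B_i$ of length $\ell_i$ that realise $\theta_i\mu^i_{\ell_i}$. Their expected costs per step $W_i$ will satisfy
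$$W_0=O(\Lambda),\qquad W_i\le W_{i-1}+O(\Lambda_i+\delta_i\Lambda+2^{-i}\Lambda).\tag{6}$$
At the top level $\lambda^i=p$ and $\theta_i=1$. Concatenating independent copies of that word then mimics $p$, and summing (6) proves the proposition.

*Step 2: days.* A *day* is a word of length $\ell_0$. Suppose that $\xi_G\in[1/2,2]$ and $\sum_G\xi_G\lambda^i(G)=1$. We claim that some random day realises $\xi_G\mu^i_{\ell_0}$, with expected cost per step $O(2^i\Lambda)$.

If $\ell_0=1$, choose $b\in G$ with probability $\xi_G\lambda^i_b\le4p_b$. The expected cost is at most $4\sum y_S|S|\tau(S)$, summed over levels up to $i$. This is at most $8K2^i\Lambda$.

If $\ell_0>1$, then $\alpha\ell_0\le\epsilon/4$. Apply Proposition 2 with $u=4p$ on the levels up to $i$ and $u=0$ elsewhere. The bounds on $\nu$ follow from $p_b\le\lambda^i_b\le2p_b$. Splitting each set into at most $2K2^i$ parts of size at most $\ell_0$ gives $\Gamma\le8K2^i\Lambda$.

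This proves the claim. Taking $i=0$ and $\xi_G=\theta_0$ gives $B_0$.

*Step 3: words that serve level $i$.* Let $i\ge1$ and $\ell=\ell_i$. Call $G$ *light* if $p(G)\le1/(K\ell)$. By (c), every gang with a level $i$ location is light. Define
$$\nu'(w)=\begin{cases}\theta_i\mu^i_\ell(w)&\text{if $w$ uses a level $i$ location},\\ \delta_i\theta_i\mu^i_\ell(w)&\text{if it does not, and its gang is light},\\0&\text{otherwise,}\end{cases}$$
and put $\sigma=\ell^{-1}\sum_w|w|\nu'(w)$.

Counting the level $i$ entries gives $\sigma\ge\delta_i$. Under $\mu^i_\ell$, given one such entry, the expected number of other entries is at most $\ell p(G)\le1$. So the first case contributes at most $8\delta_i$ to $\sigma$, and the second contributes at most $\delta_i$. Thus $\sigma\le9\delta_i$.

If $\delta_i=0$, no words are needed in this step. Otherwise we apply Proposition 2 to $\nu'/\sigma$. We take $u_b=4p_b/\delta_i$ on level $i$, $u_b=4p_b$ on the lower levels of light gangs, and $u_b=0$ elsewhere. By (b), $\ell u(G)\le8/K\le\epsilon$. The bounds on $\sigma$ give $\nu'(w)/\sigma\le u[w]$, and $\nu'(w)/\sigma\ge u[w]/72$ when $|w|=1$.

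Restricting the sets to light gangs and splitting each into at most $2K$ parts gives $\Gamma\le8K(\Lambda_i/\delta_i+\Lambda)$. We let $B_i$ be the resulting word with probability $\sigma$. This contributes $O(\Lambda_i+\delta_i\Lambda)$ to $W_i$.

*Step 4: the remaining words.* Write $\lambda=\lambda^{i-1}$ and $\theta=\theta_{i-1}$. Let $\chi_G$ be the sum of $\lambda^i_b$ over the level $i$ locations of $G$. On patterns of $G$ that avoid level $i$, we have $\mu^i_\ell=(1-\chi_G)^\ell\mu^{i-1}_\ell$. By (b), $\ell\chi_G\le2\delta_i$. What remains to be realised therefore has the form
$$\theta_i\mu^i_\ell-\nu'=\psi_G\mu^{i-1}_\ell,\qquad\psi_G=1+O(e_i).$$
Counting entries gives $\sum_G\psi_G\lambda(G)=1-\sigma$.

Summing over the extensions of a pattern is an invertible operation, by inclusion–exclusion. So a measure realises $\psi_G\mu^{i-1}_\ell$ if and only if, for each $w$, the words that agree with $w$ at its times have mass $\psi_G\lambda[w]$.

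Put $\gamma=4^{-i}$ and $k=2^i$. With probability $1-\sigma-\gamma$, let $B_i$ consist of two independent copies of $B_{i-1}$. With probability $\gamma$, draw multipliers $\zeta_{G,j}$ from Lemma 3, using the weights $g_G=\theta\lambda(G)$. In that case, let $B_i$ consist of $k$ conditionally independent days, where day $j$ realises $\theta\zeta_{G,j}\mu^{i-1}_{\ell_0}$. These days exist by Step 2, and they contribute $O(2^{-i}\Lambda)$ to $W_i$.

Suppose that $w$ meets the set of days $I$, and that $I$ meets $c(I)\in\{1,2\}$ of the two halves. The words of these two kinds that agree with $w$ have mass
$$\big[(1-\sigma-\gamma)\theta^{c(I)}+\gamma\theta^{|I|}\phi_G(I)\big]\lambda[w].$$
We therefore need
$$\phi_G(I)=\frac{\psi_G-(1-\sigma-\gamma)\theta^{c(I)}}{\gamma\,\theta^{|I|}}=1+O(4^ie_i).\tag{7}$$
The constant in (7) does not depend on $K$ or on small $\eta$. The counting identity above gives $\sum_Gg_G\phi_G(\{j\})=1$.

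To obtain three classes, sort the gangs by decreasing share and deal them out in turn. Two classes have share at least $\beta/3$, and the third has share at least $\rho/3$. By (a), for small $\eta$ their weights are at least $x=\beta/4$ and $x'=\rho/4$ respectively. Since $4^ie_i=k^2\rho(\eta\beta)^k$, a sufficiently small absolute $\eta$ makes the error in (7) at most $x'(x/24)^k$ for every $i\ge1$. Lemma 3 now applies, which completes the construction and proves (6). ∎

## 6 Examples

In this section we evaluate the cost for a line, for a planar region, and for smugglers who all work alone.

### 6.1 Example 1: Linear Border

Let $n\ge2$, $m_{b,b'}=|b-b'|$ and $p_b=1/n$. The gangs are arbitrary, and the largest has $k$ members.

**Corollary 2.** *In Example 1, $M(p)\asymp k$. If in addition $r_b=r$ for all $b$, and $C$ is concave with $C(1)=(n-1)r$, then $v(\kappa)\asymp\kappa k$ for every $\kappa\le r$.*

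*Proof of Corollary 2.* List the locations gang by gang and deal them in turn into $2k$ sets. Each is a transversal of size at most $n/k$. Giving each the weight $1/n$ shows that $\Lambda(p)\le4k$. Under the additional assumptions $f_b(q)=r(1-nq)^+$, so both upper bounds follow from Theorem 1.

For the lower bounds, take any patrol. Along a subsequence of horizons, the averages of $\mathbb E\,m_{X_t,X_{t+1}}$ and $\sum_b\mathbb E(1/n-q_{b,t})^+$ converge, to $W$ and $\Delta$ say. The loss is at least $\kappa(W+n\Delta)$, and $\Delta=0$ if the patrol enforces $p$. It thus suffices to show that $W=\Omega(k)$ when $\Delta\le k/(80n)$.

One half of the line contains a set $U$ of at least $k/2$ members of the largest gang. The farthest quarter of the line contains a set $U'$ of at least $n/4$ locations, all at distance at least $n/8$ from $U$. Put $T=\lceil6n/k\rceil$.

On average over $t$, we have $Y_t\in U'$ with probability at least $1/4-\Delta$. The event that $U$ has not been inspected since time $t$ is known to the gang. At each further step $t'$, its probability is therefore at most $1-|U|/n$ times its previous value, plus $\sum_b\mathbb E(1/n-q_{b,t'})^+$. After $T$ steps it is on average at most $e^{-3}+T\Delta$.

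So the patroller passes from $U'$ to $U$ within $T$ steps with average probability at least $1/10$. This gives $TW\ge n/80$, and hence $W\ge k/560$. ∎

Against lone smugglers, complete unpredictability on a line costs only a constant factor more than a fixed round. A single gang of $k$ members raises the cost by a factor of order $k$, whether they are neighbours or are spread along the border.

### 6.2 Example 2: Planar Region

Take an $N\times N$ grid with the Manhattan metric, where $N\ge2$, $n=N^2$ and $p_b=1/n$. Let $h$ divide $N$, and let every gang have $k=h^2$ members. The gangs are *compact* if they are the $h\times h$ squares of a tiling. They are *interleaved* if they are the classes of points with the same coordinates modulo $N/h$.

**Corollary 3.** *In Example 2, $M(p)\asymp\sqrt k$ for compact gangs, and $M(p)\asymp1+k/\sqrt n$ for interleaved gangs.*

*Proof of Corollary 3.* For compact gangs, use the $k$ residue classes modulo $h$, which have tours of length $O(n/h)$. For interleaved gangs, use the $k$ squares of side $N/h$, which have tours of length $O(N+n/k)$. Weights $1/n$ give the upper bounds.

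For any root, at least a quarter of the locations have $d_b\ge N/4$. An admissible set containing one of them has $\tau(S)\ge N/2$ and $|S|\le n/k$. So (1) gives $\Lambda(p)=\Omega(k/N)$. Also $\tau(S)\ge|S\setminus\{o\}|$, which gives $\Lambda(p)=\Omega(1)$.

Finally, a tour of length $\tau$ meets $O(1+\tau/h)$ compact gangs. In the compact case, every admissible set with $\tau(S)\ge N/2$ therefore has $\tau(S)=\Omega(h|S|)$. This gives $\Lambda(p)=\Omega(h)$. ∎

In the plane, then, the geography of the gangs matters. When $k=\sqrt n$, compact gangs cost order $n^{1/4}$ per step, while interleaved gangs cost a constant.

### 6.3 Example 3: Lone Smugglers in Any Metric

Suppose that every gang is a single location. Let $o$ have the largest target $\alpha$, and put $P(z)=p(\{b:d_b>z\})$. For weights $x\ge0$ on the edges of the complete graph, let $x(\partial U)$ be the total weight of the edges leaving $U$. Let $H$ be the minimum of $\sum_em_ex_e$ subject to
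$$x(\partial\{b\})=2p_b\ \ (b\ne o),\qquad x(\partial\{o\})\le4\alpha,\qquad x(\partial U)\ge2p_b\ \ (b\in U,\ o\notin U).$$

**Corollary 4.** *If every gang is a single location and $\alpha\le1/3$, then*
$$M(p)\asymp H+\alpha\int_0^\infty\frac{P(z)}{\log(e/P(z))}\,dz,$$
*where the integrand is zero when $P(z)=0$. For rational data, $M(p)$ can therefore be estimated within a constant factor in polynomial time.*

The first term is a routing cost. The second is the cost of returning to the most frequently inspected location. The logarithm measures the saving from serving remote locations during long absences, which that location's smuggler expects to see occasionally.

## 7 Conclusion

We have determined, up to absolute constant factors, the travel needed to enforce any inspection target against any system of gangs in any metric. It can be achieved with no additional inspections and with no departure from independent sampling that any single gang could detect.

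Several questions remain. Our constants are large, and we have not shown that the patrols can be sampled in polynomial time. For general instances we identify the order of the game's excess loss only as $\kappa\to0$, under the conditions of Corollary 1. At higher prices it may pay to abandon some locations temporarily. It would also be interesting to treat overlapping gangs, and movement costs that are not metric, such as the squared distances in two of the examples of Darlington et al. (2022).

## 8 Appendix

### 8.1 Proof of Lemma 1

Shift the $j$th patrol by a uniform time in $[N_j]$, padding it arbitrarily before its start. Along a subsequence, these laws converge weakly to a stationary process on $\mathbb Z$ with travel $W$.

Let $b\in G$, and let $E$ be an event determined by finitely many observations of $G$ before time $t$. In the original patrols,
$$\mathbb P(E,\,Y_t=b)-p_b\mathbb P(E)\ge-\mathbb E(p_b-q_{b,t})^+.$$
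In the limit, the left side is therefore non-negative. So the probability $\tilde q_{b,t}$ that $Y_t=b$, given the gang's entire past, is at least $p_b$.

Using independent uniform variables, retain each inspection of $b$ with probability $p_b/\tilde q_{b,t}$, and otherwise replace it by $\varnothing$. Given the gang's original past and the earlier uniform variables, a retained inspection of $b$ has probability $p_b$. The new patrol is therefore stationary and mimics $p$, and its travel is unchanged. ∎

### 8.2 Proof of Corollary 1

Each $f_b$ is non-increasing, so $v(\kappa)\le F(p)+\kappa M(p)$. Theorem 1 now gives the first claim.

In both cases there is a multiplier $\omega\ge0$, with $\omega(1-\sum_bp_b)=0$, such that
$$\tilde f_b(q)=f_b(q)-f_b(p_b)+\omega(q-p_b)$$
is non-negative, and is positive for $q<p_b$. In case (i) we take $\omega=0$. In case (ii) we take a Lagrange multiplier and use strict convexity. Since $\sum_b\mathbb Eq_{b,t}\le1$,
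$$\sum_b\mathbb Ef_b(q_{b,t})-F(p)\ge\sum_b\mathbb E\tilde f_b(q_{b,t})\ge0.$$
Suppose that $(v(\kappa_j)-F(p))/\kappa_j\to W$ along a sequence $\kappa_j\to0$. Choose patrols and horizons $N_j\to\infty$ whose average loss is at most $F(p)+\kappa_j(W+o(1))$. Their average travel is at most $W+o(1)$, and the average of $\sum_b\mathbb E\tilde f_b(q_{b,t})$ tends to zero.

By continuity, the average of $\sum_b\mathbb E(p_b-q_{b,t})^+$ also tends to zero. Lemma 1, applied to a subsequence, gives $M(p)\le W$. ∎

### 8.3 Proof of Lemma 2

Two visits that are close in time may be far apart in space. The following lemma lets one journey serve such pairs at all separations at once. Its alternating median splits are those of the $k$-d tree of Bentley (1975).

**Lemma 4.** *Let $s=2^h$, and let each of $s$ items have coordinates $x_1(a),x_2(a)\in[0,D]$. There are random rankings $\pi_1,\pi_2$ of the items by $1,\dots,s$ with the following properties:*

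*(i) for $i=1,2$, the sum of $|x_i(a)-x_i(a')|$ over items consecutive in $\pi_i$ has mean $O(D)$;*

*(ii) $\mathbb P(\pi_1(a)+\pi_2(a)-1=g)\ge1/(6s)$ for every item $a$ and every $g\in[s]$.*

*Proof of Lemma 4.* Let $A_h$ contain all the items. Given $A_k$, let $A_{k-1}$ be its lower or upper half with equal probability, using $x_1$ when $k$ is even and $x_2$ when $k$ is odd. Each item lies in $A_k$ with probability $2^k/s$. The expected range of either coordinate on $A_k$ is at most $D2^{-\lfloor(h-k)/2\rfloor}$.

Choose a parity uniformly. Retain $A_h$ and the sets $A_k$ with $k$ of that parity. The *shells* are the smallest retained set and the differences of consecutive retained sets. Both rankings list the shells from the inside outwards. Within a shell, $\pi_i$ is the $x_i$-order after a uniform cyclic shift, and the two shifts are independent.

A shell whose outer set is $A_k$, together with the step into it, contributes at most three times the range on $A_k$. Summing over $k$ proves (i).

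For (ii), the case $g=1$ occurs if the parity is even and $a\in A_0$. The case $g=2$ occurs if the parity is odd, $a\in A_1$, and its two ranks differ. Each of these events has probability $1/(2s)$.

For $g\ge3$, take a power of two $c$ with $3c\le g<6c$. Then $4c\le s$. With probability $1/2$, the parity makes the ranks $c+1,\dots,4c$ a shell, and then $a$ lies in it with probability $3c/s$. Of the $9c^2$ equally likely pairs of ranks, $\min\{g-2c,8c-g\}\ge c$ have sum $g+1$. The product of these probabilities is at least $1/(6s)$. ∎

We now prove Lemma 2. For a standard tuple, let $g_1$ be the cyclic distance between $t_1$ and $t_2$. Let $g_2$ be the least cyclic distance over all other pairs, with $g_2=\lfloor\ell/2\rfloor$ if $j=2$. The *scale* of the tuple is the largest power of two $s$ with $2s-1\le g_2$. Thus $g_1\le g_2<4s$.

A *frame* of scale $s$ is a tuple of disjoint cyclic intervals $I_1,\dots,I_j$ of length $s$, such that $t_i\in I_i$ for all $i$ for some standard tuple of scale $s$. Its *weight* is $s$ if $I_2$ begins immediately after $I_1$ ends, and is one otherwise.

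The frames of scale $s$ have total weight $O(j^2\ell^{j-2}s^2)$. Indeed, if $j\ge3$, the starting points of $I_1$ and $I_2$ are within $5s$ of each other, and so are those of some other pair. There are thus at most $j^2\ell^{j-2}(11s)^2$ frames, and $I_2$ immediately follows $I_1$ in at most $11j^2\ell^{j-2}s$ of them. If $j=2$, then $\ell<8s$ and the total weight is at most $\ell^2+\ell s$.

For each scale, divide the items into $\lceil L/s\rceil$ batches of size $s$. Pad the last batch with dummy items located at $*$, whose times will be left free. Let $x_i(a)\in[0,2D]$ be the position of $a_i$ along a path that goes from $*$ to $o$ and then follows a shortest tour of the $i$th locations.

For each frame and batch, draw rankings from Lemma 4. Give item $a$ the $\pi_1(a)$th last time of $I_1$ and the $\pi_2(a)$th time of $I_2$. Fill each other $I_i$ in $x_i$-order. The expected cyclic length is $O(jD)$. Give this random timetable a mass of $6\ell^{-j}$ times the weight of the frame. Summing over powers of two $s\le\ell$, the total mass is
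$$\sum_sO(j^2s^2/\ell^2)(1+L/s)=O(j^2(1+L/\ell)).$$
The bound on the integrated cyclic length follows.

It remains to fix an item $a$ and a standard tuple of scale $s$. Put $z=\pi_1(a)+\pi_2(a)-1$. For each outcome of the rankings, exactly one tuple of intervals would give $a$ these times.

If $z\le g_1$, these intervals form a frame. To see this, note that $I_1$ ends before $I_2$ begins, and that both lie in an arc of $g_1+2s-1\le\ell$ times. Every other pair of intervals is disjoint because $g_2\ge2s-1$. The frame has weight $s$ when $z=g_1$. So the item receives the tuple with mass at least
$$6\ell^{-j}\big[\mathbb P(z<g_1)+s\,\mathbb P(z=g_1)\big].$$
By Lemma 4, the second term in the bracket is at least $1/6$ if $g_1\le s$, and the first is at least $1/6$ if $g_1>s$. ∎

### 8.4 Proof of Lemma 3

Set $\phi_G(\emptyset)=1$ and $c_G(I)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\phi_G(J)$. For non-empty $I$ we have $|c_G(I)|\le2^kx'(x/24)^k$. It suffices to arrange that $\mathbb E\prod_{j\in I}(\zeta_{G,j}-1)=c_G(I)$ for every non-empty $I$.

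Choose a non-empty $I\subseteq[k]$ and a class $\mathcal A$, uniformly and independently. Name the other classes $\mathcal B$ and $\mathcal C$ so that their weights are at least $x$ and $x'$ respectively. Choose signs $(s_j)_{j\in I}$ uniformly among those with product one, as in Bernstein's classical example of pairwise independence. Put $\zeta_{G,j}=1+s_jz_{G,j}$ for $j\in I$, and $\zeta_{G,j}=1$ otherwise.

If $I=\{j\}$, take $z_{G,j}=(2^k-1)c_G(I)$ for every gang. Then $\sum_Gg_Gz_{G,j}=0$ by hypothesis. If $|I|\ge2$, let $j_0=\min I$ and proceed as follows.

- For $j\in I\setminus\{j_0\}$, take $z_{G,j}=x/2$ on $\mathcal A$ and zero on $\mathcal C$. On $\mathcal B$, take the constant that makes $\sum_Gg_Gz_{G,j}=0$.
- Take $z_{G,j_0}=3(2^k-1)(2/x)^{|I|-1}c_G(I)$ on $\mathcal A$ and zero on $\mathcal B$. On $\mathcal C$, take the constant that makes $\sum_Gg_Gz_{G,j_0}=0$.

The bounds on $c_G(I)$ and on the class weights give $|z_{G,j}|\le1/2$ in every case.

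Now fix $G$ and a non-empty $J$. Given $I$ and $\mathcal A$, the product $\prod_{j\in J}(\zeta_{G,j}-1)$ vanishes unless $J\subseteq I$, and it has mean zero unless $J=I$. When $J=I$ and $|I|\ge2$, it equals $3(2^k-1)c_G(I)$ if $G\in\mathcal A$, and zero otherwise. When $J=I$ is a singleton, it equals $(2^k-1)c_G(I)$. Its overall mean is therefore $c_G(J)$. ∎

### 8.5 Proof of Corollary 4

We use the following result of Blauth and Nägele (2023, Lemma 12), which builds on Bang-Jensen et al. (1995). It is restated as Lemma 3 of Blauth et al. (2023).

*Suppose that edge weights $x\ge0$ and numbers $z_b\ge0$ satisfy $x(\partial\{b\})=2z_b$ for $b\ne o$, $x(\partial\{o\})\le2$, and $x(\partial U)\ge2z_b$ whenever $b\in U$ and $o\notin U$. Then there is a random tree containing $o$ that contains each $b\ne o$ with probability $z_b$, and each edge $e$ with probability at most $x_e$.*

Write $J$ for the second term in the corollary. By Propositions 1 and 3, $M(p)\asymp\Lambda_o(p)$.

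*Lower bound.* Let $y$ be optimal for $\Lambda_o(p)$. Take an independent Poisson number of copies of each $S$, with mean $y_S/\alpha$. Their union contains $b$ with probability $1-e^{-p_b/\alpha}\ge p_b/(2\alpha)$. Thin the union to obtain equality, and take a shortest tour through it and $o$. The expected edge multiplicities, multiplied by $2\alpha$, are feasible for $H$. Hence $H\le2\Lambda_o(p)$.

Next, fix $z$ with $P(z)>0$, and let $s=\lceil(2/\alpha)\log(e/P(z))\rceil$. By (2), the sets of size at least $s$ cover a share of at most $P(z)/2$. The sets reaching beyond distance $z$ therefore have total weight at least $P(z)/(2(s-1))$. Since $\tau(S)\ge2\max_{b\in S}d_b$, integrating over $z$ gives $\Lambda_o(p)\ge J/2$.

*Upper bound.* Apply the quoted result to $x/(2\alpha)$, where $x$ is optimal for $H$. Double each tree, and cover $o$ separately by a singleton. This gives weighted tours that satisfy (1) and have total cost at most $2H$. We will cut these tours into parts. Returning to $o$ immediately before or after $b$ adds at most $2d_b$.

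We first ensure admissibility. For a power of two $\ell$, say that $b$ has *type* $\ell$ if $1/2<\ell p_b\le1$. Let $R_\ell$ be the largest $d_b$ of this type. Divide each tour with $|S|>\ell$ into at most $2|S|/\ell$ runs of at most $\ell$ locations. In each run, cut before the first location of type $\ell$ and after the last. Once this is done for every type, all parts are admissible. The added cost is at most
$$8\sum_\ell\frac{R_\ell}{\ell}\le32\int_0^\infty\max_{b:\,d_b>z}p_b\,dz\le16H.$$
The last inequality follows by integrating the cut constraints for the sets $\{b:d_b>z\}$.

To ensure (2), we use the tour partitioning of Haimovich and Rinnooy Kan (1985). Let $P_b=p(\{b':d_{b'}\ge d_b\})$, and give $b$ the load $\omega_b=\alpha/\log(e/P_b)$. Lay the loads end to end along each original tour, and place marks at unit spacing with a uniform offset. Cut on both sides of every marked location. Each part now has load at most one, and the expected added cost is at most $4\sum_bp_b\omega_bd_b\le4J$.

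In a part of size at least $s$, at least half the locations have $\omega_b\le2/s$, that is, $P_b\le e^{1-\alpha s/2}$. Such locations have total share at most $e^{1-\alpha s/2}$. So the parts of size at least $s$ cover a share of at most $2e^{1-\alpha s/2}$.

Finally, split each part into 20 parts of nearly equal size. For $s>1/\alpha$, the left side of (2) is then at most
$$2e^{1-5\alpha s}\le\tfrac13e^{-2\alpha s}\le\rho\beta^s,$$
where we used $\alpha\le1/3$. Thus $\Lambda_o(p)=O(H+J)$.

The constraints defining $H$ can be separated by minimum cut computations, and $J$ is a sum of at most $n$ terms. This gives the polynomial-time estimate. ∎
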